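\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title[Degenerate $U$-Statistics and diagonal blocks]{Degenerate $U$-Statistics of mixing data: Estimating the distribution from diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit law of a degenerate $U$-statistic of dependent data involves unknown eigenvalues, and the usual bootstrap methods for it need the whole kernel matrix. We show that short diagonal blocks of this matrix suffice, if one averages determinants instead of $U$-statistics over the blocks. Suppose that the kernel is bounded and of degree two, that the data are absolutely regular with a given exponential rate, and that at least 60 of the eigenvalues are bounded away from zero. Then the new estimator of the limit law attains the minimax rate $\sqrt{\log n/n}$ in the Kolmogorov distance. It needs $O(n\log^5n)$ kernel evaluations on average, which is optimal up to logarithms. Under the same conditions it estimates the finite sample distribution at the rate $n^{-1/2}$, up to logarithms. The kernel need not be continuous, positive definite or of trace class.
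\end{abstract}

\maketitle

\section{Introduction}
Many tests of fit, symmetry or homogeneity are based on a degenerate $U$-statistic. Its limit is a weighted sum of chi-square variables. For a time series the weights depend on the dependence structure, even if the marginal distribution is known, so critical values have to be estimated from the data. We study how accurately this can be done, and at what cost.

Let $(X_i)_{i\in\Z}$ be a stationary sequence with marginal distribution $F$, let $h$ be a symmetric measurable kernel, and let
\begin{equation*}
U_n(h)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j).
\end{equation*}
We call $h$ degenerate if $\int h(x,y)F(dy)=0$ for all $x$. For nondegenerate kernels, Dehling and Wendler \cite{dw} proved that one may plug a block bootstrap sample into $U_n$. Sharipov, Tewes and Wendler \cite{stw} found that most of the kernel matrix $(h(X_i,X_j))$ is not needed. They compute $U$-statistics on blocks of consecutive observations and average random draws from these, so only diagonal blocks of the matrix are used. Tewes, Politis and Nordman \cite{tpn} developed this into a general theory of convolved subsampling. An average of many independent draws is suited to a normal limit, and degenerate kernels are excluded in \cite{stw}.

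For degenerate kernels and independent data, bootstrap methods are due to Arcones and Gin\'e \cite{ag} and Dehling and Mikosch \cite{dm}, while Gretton et al.\ \cite{gfhs} use the eigenvalues of the kernel matrix. For dependent data, Leucht \cite{le} studied a model-based bootstrap, Leucht and Neumann \cite{ln} and Chwialkowski, Sejdinovic and Gretton \cite{csg} a wild bootstrap, and Dehling, Sharipov and Wendler \cite{dsw} a block bootstrap. These four papers prove consistency without a rate. They assume Lipschitz-type conditions on $h$ and use the whole kernel matrix. Cheaper procedures for independent data change the statistic so that its limit is normal \cite{zgb}, or rely on exchangeability \cite{ddm}.

We show that diagonal blocks suffice in the degenerate case as well. The idea is as follows. The limit of $nU_n(h)$ has the characteristic function
\begin{equation}\label{psi}
\psi(t)=e^{\ii tb}D(2\ii t)^{-1/2},\qquad D(z)=\prod_j(1-z\lambda_j)e^{z\lambda_j},
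\end{equation}
with a shift $b$ and eigenvalues $\lambda_j$ that are defined in Section 2. The law of a block $U$-statistic is a biased substitute for the limit law, and averaging over many blocks does not remove the bias. In contrast, for independent data the Fredholm determinant $D$ has an exactly unbiased estimator on a block of Poisson length, however small its mean. We therefore average determinants over the blocks and take the square root afterwards.

We now define the estimator. Choose an integer $l$ and put $m=\lfloor n/(8l)\rfloor$. For $r=1,\ldots,m$, the \emph{cell} $\xi_r$ consists of the pairs
\begin{equation*}
\xi_r(i)=\big(X_{8l(r-1)+i},\,X_{8l(r-1)+4l+i}\big),\qquad i=1,\ldots,3l.
\end{equation*}
With $\tilde h((x,x'),(y,y'))=\frac12\big(h(x,y)-h(x,y')-h(x',y)+h(x',y')\big)$ we set
\begin{equation*}
A(\xi,\eta)=\frac1l\sum_{i=1}^{3l}\sum_{j=l+1}^{2l}\tilde h(\xi(i),\eta(j)),\qquad
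\hat b=\frac{2}{ml}\sum_{r=1}^m\sum_{i,k=1}^{l}\tilde h(\xi_r(i),\xi_r(i+k)).
\end{equation*}
The unequal ranges in $A$ give full weight to all lags up to $l$, as a flat-top window does \cite{pr}. Write $A^\circ(\eta_1,\ldots,\eta_N)$ for the matrix $(A(\eta_r,\eta_s))_{r,s\le N}$ with its diagonal replaced by zeros.

Higher frequencies $t$ need longer blocks, but fewer of them. We use the levels $j=0,\ldots,J=\lfloor\frac1{60}\log_2n\rfloor$ and put
\begin{equation*}
I_0=[0,1],\quad I_j=[2^{j-1},2^j]\ \ (j\ge1),\quad \mu_j=2^{8j}l^4,\quad k_j=\Big\lfloor\frac{m}{2^{17j+1}\mu_j}\Big\rfloor .
\end{equation*}
At level $j$, starting from $\xi_1$, we cut off $k_j$ successive blocks of cells. Their lengths are independent Poisson variables with mean $\mu_j$, independent of the data. Let $\hat D_j(z)$ be the average over these blocks $(\eta_1,\ldots,\eta_N)$ of the polynomials
\begin{equation}\label{delta}
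\Delta(z)=\det\Big(I-\frac z\mu A^\circ(\eta_1,\ldots,\eta_N)\Big),\qquad \mu=\mu_j,
\end{equation}
where an empty block contributes $1$. For $t\in I_j$ put $\hat\psi(t)=e^{\ii t\hat b}\hat D_j(2\ii t)^{-1/2}$. The root is continuous on each $I_j$ and equals $1$ at $t=0$. At the left end of $I_j$ we take the root nearer to the one reached on $I_{j-1}$. The estimator is
\begin{equation*}
\hat G_n(x)=\frac12-\frac1\pi\int_0^{2^J}\frac{{\rm Im}\,\big(e^{-\ii tx}\hat\psi(t)\big)}{t}\,dt,
\end{equation*}
truncated to $[0,1]$. If the blocks do not fit into the sample or a root is undefined, we put $\hat G_n=0$.

We assume that $h$ is bounded and degenerate, that the mixing rate is exponential, and that 60 of the eigenvalues are bounded away from zero. If $l$ is a large enough multiple of $\log n$, then $\hat G_n$ estimates the limit law with error $O(\sqrt{\log n/n})$, using $O(n\log^5n)$ kernel evaluations on average. No estimator has a better worst case rate, whatever its cost. The count concerns the calibration only, not the computation of $U_n(h)$ itself. We also prove that $nU_n(h)$ reaches its limit at the rate $n^{-1/2}$, up to logarithms. For independent data the rate $1/n$ is due to Bentkus and G\"otze \cite{bg}. Under dependence, rates are known for norms of Hilbert space valued sums \cite{t2} and for nondegenerate kernels \cite{jw}, but we know of no such bound for general degenerate kernels.

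Several ingredients have been used before. The unbiasedness of \eqref{delta} is a probabilistic reading of the classical series for $D$, and \eqref{minor} below is a form of the classical formula for Fredholm minors. Bornemann \cite{bo} computes Fredholm determinants by quadrature. Derezi\'nski and Mahoney \cite{dma} and Derezi\'nski, Liang and Mahoney \cite{dlm} use unbiased determinants, in \cite{dlm} with Poisson sample sizes. Kong and Valiant \cite{kv} and Chun, Chung and Lee \cite{ccl} estimate spectral moments without bias by products along cycles. Our Berry--Esseen proof combines the differential equation method of Tikhomirov \cite{t1}, Taylor expansions as in G\"otze and Hipp \cite{gh}, and the symmetrization of G\"otze \cite{go}.

Section 2 contains the theorems, Section 3 an application to testing and two examples, and Section 4 the proofs.

\section{Main results}
Let $(X_i)_{i\in\Z}$ be stationary with values in a standard Borel space. The absolute regularity coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Suppose that $\beta(k)\le Me^{-ak}$ and that $h$ is bounded and degenerate.

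We first describe the limit. Let $P_k$ be the law of $(X_0,X_k)$, and let $\nu_k$ be the first marginal of the measure $|P_k-F\otimes F|$. Its mass is at most $2\beta(|k|)$, so
\begin{equation*}
\nu=F+\sum_{k\ne0}e^{a|k|/2}\nu_k
\end{equation*}
is a finite measure. Let $\mathcal H=L^2(\nu)$, with norm $\|\cdot\|_\nu$. The second marginal of $|P_k-F\otimes F|$ is $\nu_{-k}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cov}
|\Cov(u(X_0),v(X_k))|\le e^{-a|k|/2}\|u\|_\nu\|v\|_\nu .
\end{equation}
Hence the long run covariance $\Gamma(u,v)=\sum_{k\in\Z}\Cov(u(X_0),v(X_k))$ equals $\langle\Gamma u,v\rangle$ for a bounded nonnegative operator $\Gamma$ on $\mathcal H$. Let $K$ be the integral operator on $\mathcal H$ with kernel $h$. Let $\lambda_j$ be the eigenvalues, with multiplicity, of the self-adjoint Hilbert--Schmidt operator $T=\Gamma^{1/2}K\Gamma^{1/2}$. The nonzero ones are also those of $K\Gamma$, that is, of the equation
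\begin{equation}\label{eig}
\sum_{k\in\Z}\Cov\big(h(x,X_0),u(X_k)\big)=\lambda u(x).
\end{equation}
With independent standard normal variables $Z_j$, let $G$ be the distribution function of
\begin{equation*}
b+\sum_j\lambda_j(Z_j^2-1),\qquad b=\sum_{k\ne0}Eh(X_0,X_k).
\end{equation*}
Its characteristic function is \eqref{psi}.

\begin{theorem}\label{theo1}
Let $(X_i)_{i\in\Z}$ be stationary, and suppose that for some $M\ge1$, $a>0$ and $\lambda_*>0$
\begin{itemize}
\item $h$ is symmetric, measurable and degenerate, and $|h|\le1$,
\item $\beta(k)\le Me^{-ak}$ for all $k\ge1$,
\item $|\lambda_j|\ge\lambda_*$ for at least $60$ indices $j$.
\end{itemize}
If $\frac2a\log n\le l\le(\log n)^2$, then
\begin{equation*}
E\sup_{x\in\R}|\hat G_n(x)-G(x)|\le C\sqrt{l/n},
\end{equation*}
where $C$ depends only on $M$, $a$ and $\lambda_*$. On average, $\hat b$ and the polynomials $\hat D_j$ are computed with $O(nl^5)$ evaluations of $h$ and $O(nl^7)$ arithmetic operations.
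\end{theorem}

The smallest admissible $l$ gives the rate $\sqrt{\log n/n}$. If no lower bound for $a$ is known, $l=\lfloor(\log n)^2\rfloor$ costs a further factor $\sqrt{\log n}$. The next theorem passes to the finite sample distribution $G_n(x)=P(nU_n(h)\le x)$.

\begin{theorem}\label{theo2}
Under the conditions of Theorem \ref{theo1} there are an absolute constant $c$ and a constant $C=C(M,a,\lambda_*)$ such that for $n\ge2$
\begin{equation*}
\sup_{x\in\R}|G_n(x)-G(x)|\le C\frac{(\log n)^c}{\sqrt n}.
\end{equation*}
Consequently $E\sup_x|\hat G_n(x)-G_n(x)|$ satisfies a bound of the same form.
\end{theorem}

The last theorem gives lower bounds for the error and for the cost.

\begin{theorem}\label{theo3}
Fix $h$, $F$, $M$, $a$ and $\lambda_*$. Let $\mathcal P$ be the class of stationary sequences with marginal $F$ that satisfy the three conditions of Theorem \ref{theo1}, and suppose that $\mathcal P$ contains the iid sequence. Then there is $c_*>0$ such that the following holds for all estimators $\tilde G$, randomized or not.
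\begin{enumerate}
\item If $\tilde G$ is based on $X_1,\ldots,X_n$ and $n$ is large, then
\begin{equation*}
\sup_{\mathcal P}E\sup_x|\tilde G(x)-G(x)|\ge c_*\sqrt{\log n/n}.
\end{equation*}
With $G_n$ in place of $G$, this holds with an additional factor $(\log n)^{-15}$.
\item If $\tilde G$ inspects on average at most $N\ge1$ observations, which it may choose adaptively, then $\sup_{\mathcal P}E\sup_x|\tilde G(x)-G(x)|\ge c_*N^{-1/2}$.
\end{enumerate}
\end{theorem}

So the minimax rate for $G$ is exactly $\sqrt{\log n/n}$. A kernel evaluation involves two observations, so at least of the order of $n/\log n$ evaluations are needed to attain it. A method that spends $N$ evaluations on the complete kernel matrix of a subsample sees about $\sqrt N$ observations, and its worst case error is at least of order $N^{-1/4}$. The diagonal blocks give $N^{-1/2}$, up to logarithms. For $G_n$ the exact power of the logarithm remains open.

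\section{Examples}
We first construct a test. Let $k$ be the smallest odd integer above $4\log n$. Compute the estimator on each of $k$ consecutive pieces of length $\lfloor n/k\rfloor$, with independent Poisson variables, and let $\bar G_n$ be the pointwise median. Under the conditions of Theorem \ref{theo1}, each of the $k$ estimators has error at most $C\sqrt{kl/n}$ with probability at least $0.9$. They are independent up to a total variation error $k\beta(l)=O(1/n)$. By Hoeffding's inequality, $\bar G_n$ has error at most $C\sqrt{kl/n}$ with probability $1-O(1/n)$. As $G$ is continuous, Theorem \ref{theo2} gives
\begin{equation*}
P\big(\bar G_n(nU_n(h))>1-\alpha\big)=\alpha+O\big((\log n)^cn^{-1/2}\big).
\end{equation*}
Adding a function $u(x)+u(y)$ to $h$ does not change $\tilde h$. Under an alternative, the estimator therefore depends only on the degenerate part of the Hoeffding decomposition, and no centering of the kernel matrix is needed.

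As a first example, take the Gaussian autoregression $X_i=\rho X_{i-1}+\varepsilon_i$ with $|\rho|<1$, which is simulated in \cite{stw} and is exponentially mixing. Symmetry of $F$ can be tested with
\begin{equation*}
h(x,y)=e^{-(x-y)^2}-e^{-(x+y)^2}=\sum_{k\text{ odd}}\frac{2^{k+1}}{k!}u_k(x)u_k(y),\qquad u_k(x)=x^ke^{-x^2}.
\end{equation*}
The Hermite expansion gives $\Gamma(u,u)\ge\frac{1-|\rho|}{1+|\rho|}\Var\,u(X_0)$. So the vectors $\Gamma^{1/2}u_k$ are linearly independent, $T$ has infinite rank, and Theorems \ref{theo1} and \ref{theo2} apply.

As a second example, let $(X_i)$ be a stationary random walk on the circle $\R/\Z$ whose steps have a symmetric density that is bounded below. Counting close pairs leads to $h(x,y)=I({\rm dist}(x,y)\le r)-2r$ with $0<r<1/2$. By \eqref{eig}, the nonzero eigenvalues are the nonzero numbers among
\begin{equation*}
\frac{\sin(2\pi kr)}{\pi k}\cdot\frac{1+\rho_k}{1-\rho_k},\qquad\rho_k=E\cos(2\pi k(X_1-X_0)),\quad k\ge1,
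\end{equation*}
each taken twice. The kernel is discontinuous, and the eigenvalues have both signs and are not absolutely summable. Theorems \ref{theo1} and \ref{theo2} apply here too.

Our results are asymptotic. The number 60 and the exponents in $\mu_j$ and $k_j$ were chosen to keep the proofs short, and we make no claim about small samples.

\section{Proofs of the theorems}
\subsection{Preliminary results}
Constants $C$ depend only on $M$, $a$ and $\lambda_*$, and $n$ is assumed large in terms of these. We put
\begin{equation*}
\Lambda=\log n,\qquad p=\lceil\Lambda^3\rceil,\qquad q=2\lceil\Lambda\rceil .
\end{equation*}
We write $x\prec y$ if $|x|\le C\Lambda^cy$ for an absolute constant $c$. The $L^r$-norm of a random variable is $\|\cdot\|_r$. Inner products and $\Gamma(\cdot,\cdot)$ are extended bilinearly to complex functions. We number the eigenvalues so that $|\lambda_j|\ge\lambda_*$ for $j\le60$. Then
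\begin{equation}\label{decay}
|\psi(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le C(1+|t|)^{-30}.
\end{equation}

We will often \emph{decouple} observations. Suppose that a function bounded by $1$ depends on the observations in $k$ intervals, which have distance at least $d$ from each other and from all other indices involved. Replacing the observations in each interval by an independent copy changes its expectation by at most $6k\beta(d)$. For $d\ge p/30$ this error and its square root are smaller than every power of $1/n$, even after multiplication by $\exp(C\Lambda^2)$.

The first lemma uses the counting argument of Yoshihara \cite{yo}. It does not need the eigenvalue condition.

\begin{lemma}\label{mom}
{\rm(a)} If $|u|\le1$ and $Eu(X_0)=0$, then $E(\sum_{i=1}^Nu(X_i))^4\le CN^2$. Moreover $\sum_{i_1,\ldots,i_4=1}^N|Eh(X_{i_1},X_{i_2})h(X_{i_3},X_{i_4})|\le CN^2$.

{\rm(b)} Let $W_i=(X_{i-p},\ldots,X_{i+p})$ and $d\le3$. Let $\Psi$ be a complex function of $d$ arguments with $|\Psi|\le1$, whose integral in each single argument with respect to the law of $W_0$ vanishes identically. If $B_1,\ldots,B_d\subset\{1,\ldots,n\}$ and $B\subset B_1\times\dots\times B_d$, then for $r\le2q$
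\begin{equation*}
\Big\|\sum_{(i_1,\ldots,i_d)\in B}\Psi(W_{i_1},\ldots,W_{i_d})\Big\|_r\le\Lambda^{7d}\prod_{s=1}^d|B_s|^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
(a) Let $k$ be the largest distance of one of the four indices from the other three. There are at most $CN^2(k+1)^2$ quadruples with a given $k$. For $k\ge1$, each contributes at most $6\beta(k)$ by decoupling.

(b) We may take $r=2q$. Expand the $r$-th absolute moment. In each term, join two of the $rd$ indices if their distance is at most $3p$. The terms with an isolated index contribute at most $6n^{rd}\beta(p)\le1$ in total. In the other terms, all connected components have at least two members. There are at most $(rd)^{rd}$ partitions into components. In a component, the member with the smallest set $B_s$ has at most $\prod|B_s|^{1/2}$ positions, the product being over the members of the component. Each other member then has at most $7prd$ positions. So there are at most $(7pr^2d^2)^{rd}\prod_s|B_s|^{r/2}$ such terms, and $pr^2\le C\Lambda^6$.
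\end{proof}

We also need three known results.

\begin{lemma}[Simon \cite{si}, Chapter 9]\label{carl}
For a Hilbert--Schmidt operator $B$, the regularized determinant $D_B(z)=\det_2(I-zB)$ is entire, $D_B(0)=1$, and $D_B(z)\ne0$ if and only if $I-zB$ is invertible. In that case
\begin{equation*}
D_B'(z)/D_B(z)=-z\tr\big(B^2(I-zB)^{-1}\big).
\end{equation*}
If $B$ has a bounded kernel on a probability space with measure $\pi$, then
\begin{equation*}
D_B(z)=\sum_{k\ge0}\frac{(-z)^k}{k!}\int\det B^\circ(y_1,\ldots,y_k)\,d\pi^k .
\end{equation*}
\end{lemma}

In particular $D_B$ is determined by the traces $\tr B^r$, $r\ge2$. Thus $D=D_T=D_{K\Gamma}$.

\begin{lemma}[Last and Penrose \cite{lp}]\label{fock}
Let $Y$ be a square integrable function of a Poisson process with intensity measure $\mu\pi$, and let $\nabla_xY$ be the change of $Y$ when a point is added at $x$. Then
\begin{equation*}
E|Y-EY|^2=\sum_{k\ge1}\frac{\mu^k}{k!}\int|E\nabla_{x_1}\cdots\nabla_{x_k}Y|^2\,d\pi^k .
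\end{equation*}
\end{lemma}

\begin{lemma}[Esseen \cite{es}]\label{ess}
For a random vector $\zeta$ in $\R^d$ and $v>0$,
\begin{equation*}
\sup_yP(|\zeta-y|\le2v)\le C_d\,v^d\int_{|s|\le1/v}|Ee^{\ii\langle s,\zeta\rangle}|\,ds .
\end{equation*}
\end{lemma}

\subsection{Proof of Theorem \ref{theo1}}
Since $|D(2\ii t)|$ grows quickly in $t$, we need a bound for the relative error of the block determinants. The next lemma provides it.

\begin{lemma}\label{det}
Let $A$ be a bounded real kernel on a probability space with measure $\pi$, not necessarily symmetric. Let $\eta_1,\eta_2,\ldots$ be iid with law $\pi$, let $N$ be an independent Poisson variable with mean $\mu$, and define $\Delta$ by \eqref{delta}. Then $E\Delta(z)=D_A(z)$ for all $z$. Suppose that $D_A(z)\ne0$, and put
\begin{equation*}
Q_z(x,y)=\big\langle A(x,\cdot),(I-zA)^{-1}A(\cdot,y)\big\rangle_{L^2(\pi)},\qquad B=\sup|A|+|z|\sup|Q_z|.
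\end{equation*}
If $\kappa=e|z|^2B^2/\mu\le1/2$, then
\begin{equation*}
E\Big|\frac{\Delta(z)}{D_A(z)}-1\Big|^2\le\frac{|z|^4}{\mu}E|Q_z(\eta_1,\eta_1)|^2+2\kappa^2 .
\end{equation*}
\end{lemma}

\begin{proof}
The polynomial $\Delta(z)$ is the sum of all principal minors of the matrix $-\frac z\mu A^\circ(\eta_1,\ldots,\eta_N)$, and $E\binom Nk=\mu^k/k!$. So the first claim follows from Lemma \ref{carl}. The series converges absolutely by Hadamard's inequality.

For the second claim we may assume $\gamma=|z|^2B^2/\mu^2>0$. Hadamard's inequality gives $|\Delta(z)|^2\le(1+\gamma N)^N\le e^{1/\gamma}(\gamma N)^N$. Hence $E|\Delta(z)|^2\le e^{1/\gamma}\sum_k\kappa^k<\infty$, and Lemma \ref{fock} applies. The operation $\nabla_{x_1}\cdots\nabla_{x_k}$ keeps exactly those minors which contain all $k$ added points. So $E\nabla_{x_1}\cdots\nabla_{x_k}\Delta(z)$ is $(-z/\mu)^k$ times the left side of the identity
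\begin{multline}\label{minor}
\sum_{j\ge0}\frac{(-z)^j}{j!}\int\det A^\circ(x_1,\ldots,x_k,y_1,\ldots,y_j)\,d\pi^j(y)\\
=D_A(z)\det\Big(A^\circ(x_1,\ldots,x_k)+z\big(Q_z(x_r,x_s)\big)_{r,s\le k}\Big).
\end{multline}

To prove \eqref{minor}, let first $|z|\sup|A|<1$. We can then expand the determinants on the left over permutations without fixed points and rearrange freely. Such a permutation consists of cycles made of $y$'s only, and of paths that lead from $x_r$ to $x_{\sigma(r)}$ through $i_r$ of the $y$'s. Here $\sigma$ is a permutation of $1,\ldots,k$, and $i_r\ge1$ if $\sigma(r)=r$. The sign is the product of ${\rm sgn}\,\sigma$, of $(-1)^{\sum i_r}$ and of the signs of the cycles of $y$'s. If $j_0$ points lie in these cycles, the paths can be labelled in $j!/j_0!$ ways. So the cycles sum to $D_A(z)$, and the $r$-th path contributes $z^{i_r}A^{i_r+1}(x_r,x_{\sigma(r)})$, where $A^i$ is the iterated kernel. Since $\sum_{i\ge1}z^iA^{i+1}=zQ_z$, we obtain \eqref{minor}. Both sides are analytic on the connected set $\{D_A\ne0\}$, so the identity holds on all of it.

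Lemma \ref{fock} now gives the exact formula
\begin{equation*}
E\Big|\frac{\Delta(z)}{D_A(z)}-1\Big|^2=\sum_{k\ge1}\frac{|z|^{2k}}{\mu^kk!}E\Big|\det\Big(A^\circ(\eta_1,\ldots,\eta_k)+z\big(Q_z(\eta_r,\eta_s)\big)_{r,s\le k}\Big)\Big|^2 .
\end{equation*}
We keep the first term. By Hadamard's inequality and $k^k/k!\le e^k$, the $k$-th term is at most $\kappa^k$.
\end{proof}

\emph{Step 1: independent cells.} The cells are built from $2m$ stretches of length $3l$ with mutual distance more than $l$. At a total variation cost of $2m\beta(l)\le C/n$ we may assume that these stretches are independent. The cells are then iid. Their law $\pi$ is that of $((X_i,X_i'))_{1\le i\le3l}$, where $X'$ is an independent copy of $X$. The number of cells needed at one level is Poisson with mean at most $m/2$, so it exceeds $m$ with probability at most $e^{-m/10}$. As the loss is bounded by $1$, we may therefore work with an infinite iid sequence of cells.

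Now $E\hat b=2\sum_{k=1}^lEh(X_0,X_k)=b+O(n^{-2})$. Lemma \ref{mom}(a), applied to the sequence $(X_i,X_i')$ and the degenerate kernel $\tilde h/2$, gives $\Var\,\hat b\le C/m$. Thus
\begin{equation}\label{bhat}
E|\hat b-b|\le Cm^{-1/2}.
\end{equation}

\emph{Step 2: the operator $A$.} For $\xi=((x_i,x_i'))_i$ define $V_1,V_2:\mathcal H\to L^2(\pi)$ by
\begin{equation*}
V_1u(\xi)=\frac1{\sqrt{2l}}\sum_{i=1}^{3l}\big(u(x_i)-u(x_i')\big),\qquad V_2u(\xi)=\frac1{\sqrt{2l}}\sum_{i=l+1}^{2l}\big(u(x_i)-u(x_i')\big).
\end{equation*}
By \eqref{cov} their norms are at most $C$. Expanding $h$ in eigenfunctions of $K$ shows that $A=V_1KV_2^*$. For $\Gamma_l=V_2^*V_1$ we have
\begin{equation*}
\langle\Gamma_lu,v\rangle=\frac1l\sum_{j=l+1}^{2l}\sum_{i=1}^{3l}\Cov(u(X_i),v(X_j)).
\end{equation*}
Each inner sum contains all lags between $-l$ and $l$. Hence $\|\Gamma_l-\Gamma\|\le Ce^{-al/2}\le C/n$. Comparing traces of powers gives $D_A=D_{K\Gamma_l}$.

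Choose $c_0\in(0,1]$, depending only on $M$ and $a$, with $c_0\|T\|\le1/2$. Let $|{\rm Re}\,z|\le c_0$ and $\tau=1+|z|\le4n^{1/60}$. Then $\|(I-zT)^{-1}\|\le2$, so
\begin{equation*}
(I-zK\Gamma)^{-1}=I+zK\Gamma^{1/2}(I-zT)^{-1}\Gamma^{1/2}
\end{equation*}
has norm at most $C\tau$. By a Neumann series, $(I-zK\Gamma_l)^{-1}$ exists and differs from this operator by at most $C\tau^3/n$. It follows that
\begin{equation}\label{res}
\|(I-zA)^{-1}\|=\|I+zV_1(I-zK\Gamma_l)^{-1}KV_2^*\|\le C\tau^2 .
\end{equation}
The trace norm of $(K\Gamma)^2$ is at most $C$, and that of $(K\Gamma_l)^2-(K\Gamma)^2$ is at most $C/n$. So the logarithmic derivatives of $D_A$ and $D$ differ by at most $C\tau^4/n$. Integrating from $0$ to $z$, we get
\begin{equation}\label{bias}
|D_A(z)/D(z)-1|\le C\tau^5/n .
\end{equation}

\emph{Step 3: the relative error.} We have $A(\xi,\cdot)=V_2g_\xi$ with
\begin{equation*}
g_\xi=\frac1{\sqrt{2l}}\sum_{i=1}^{3l}\big(h(x_i,\cdot)-h(x_i',\cdot)\big).
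\end{equation*}
Here $\|g_\xi\|_\nu\le C\sqrt l$ for every $\xi$, and $E\|g_\xi\|_\nu^4\le C\int Eg_\xi(y)^4\nu(dy)\le C$ by Lemma \ref{mom}(a). The function $A(\cdot,\xi)$ is treated in the same way. With \eqref{res} and $|A|\le6l$ we obtain, in the notation of Lemma \ref{det},
\begin{equation*}
E|Q_z(\xi_1,\xi_1)|^2\le C\tau^4,\qquad B\le C\tau^3l .
\end{equation*}
Let $z$ be within distance $c_0$ of the segment $2\ii I_j$. Then $\tau\le4\cdot2^j$, and $\kappa\le C\tau^8l^2/\mu_j\le Cl^{-2}\le1/2$. By Lemma \ref{det}, the relative variance of one block is at most $Cl^{-4}$. The $k_j$ blocks are independent. Together with \eqref{bias}, this shows that $\omega_j=\hat D_j/D-1$ satisfies
\begin{equation*}
E|\omega_j(z)|^2\le\frac{C}{l^4k_j}+\frac{C2^{10j}}{n^2}\le\frac{C2^{25j}}m .
\end{equation*}
Let $\epsilon_j$ be the supremum of $|\omega_j|$ over the $c_0/2$-neighbourhood of $2\ii I_j$. As $\omega_j$ is analytic, $\epsilon_j^2$ is at most $C$ times the area integral of $|\omega_j|^2$ over the $c_0$-neighbourhood. Therefore
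\begin{equation}\label{eps}
E\epsilon_j^2\le C2^{26j}/m .
\end{equation}

\emph{Step 4: inversion.} By \eqref{eps}, $P(\max_j\epsilon_j>1/4)\le Cn^{26/60}/m\le Cn^{-1/2}$. Outside this event, induction on $j$ shows that our choice of roots gives
\begin{equation*}
\hat\psi(t)=\psi(t)\,e^{\ii t(\hat b-b)}\big(1+\omega_j(2\ii t)\big)^{-1/2},\qquad t\in I_j,
\end{equation*}
with the principal root. Since $\omega_0(0)=0$, Cauchy's estimate gives $|\omega_0(2\ii t)|\le Ct\epsilon_0$ on $I_0$. The inversion formula for $G$ and \eqref{decay} now yield
\begin{align*}
\sup_x|\hat G_n(x)-G(x)|&\le\int_0^{2^J}\frac{|\hat\psi(t)-\psi(t)|}t\,dt+\int_{2^J}^\infty\frac{|\psi(t)|}t\,dt\\
&\le C\Big(|\hat b-b|+\sum_{j=0}^J2^{-30j}\epsilon_j+2^{-30J}\Big).
\end{align*}
By \eqref{bhat} and \eqref{eps}, the expectation of the right side is at most $Cm^{-1/2}\le C\sqrt{l/n}$.

It remains to count operations. One value of $A$ needs $12l^2$ evaluations of $h$, and $\hat b$ needs $4ml^2$. So the expected number of evaluations is $O(ml^2+l^2\sum_jk_j\mu_j^2)=O(nl^5)$. The characteristic polynomial of an $N\times N$ matrix costs $O(N^3)$ operations, and $\sum_jk_j\mu_j^3=O(nl^7)$. \qed

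\subsection{Proof of Theorem \ref{theo2}}
Put
\begin{equation*}
S=\frac1n\sum_{1\le i\ne j\le n}h(X_i,X_j),\qquad\varphi(t)=Ee^{\ii tS}.
\end{equation*}
Let $(e_j)$ be an orthonormal basis of $\mathcal H$ with $Te_j=\lambda_je_j$, and define $f_j(x)=\langle h(x,\cdot),\Gamma^{1/2}e_j\rangle$ for every $x$. Then $f_j=K\Gamma^{1/2}e_j$, and
\begin{equation}\label{fj}
Ef_j(X_0)=0,\quad\sum_jf_j(x)^2\le C,\quad\Gamma^{1/2}h(x,\cdot)=\sum_jf_j(x)e_j,\quad\Gamma^{1/2}f_j=\lambda_je_j .
\end{equation}
Four lemmas show that $\varphi$ decays quickly, almost up to the frequency $\sqrt n$. After that we compare $\varphi$ with $\psi$ at low frequencies.

\begin{lemma}\label{lin}
Let $u$ be real with $Eu(X_0)=0$ and $|u|\le\delta$, and put $\sigma^2=\Gamma(u,u)$. Suppose that $w\le n$, $\sigma^3\ge\Lambda^{40}\delta^4$ and $w\sigma^2\ge\Lambda^{40}$. If $|Y|\le1$ and $Y$ depends on at most $30$ observations, then
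\begin{equation*}
\Big|EY\exp\Big(\ii\sum_{j=1}^wu(X_j)\Big)\Big|\le n^{-100}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $\sigma\le C\delta$, and hence $\delta\le1$. Put $r=\lfloor\Lambda^{-44}\sigma^4\delta^{-6}\rfloor$. Then $\Lambda^{35}\delta^2\le r\sigma^2\le C\Lambda^{-44}$, and in particular $r\ge p$. A sum of $r$ consecutive terms $u(X_j)$ has variance $r\sigma^2+O(\delta^2)$. By Lemma \ref{mom}(b), its third absolute moment is at most $\Lambda^{21}\delta^3r^{3/2}\le r\sigma^2/\Lambda$. So its characteristic function at $1$ has modulus at most $\exp(-r\sigma^2/4)$.

Take $k=\lceil\Lambda^3/(r\sigma^2)\rceil$ pieces of length $r$, separated and enclosed by $k+1$ gaps of length $p$. They fit into $\{1,\ldots,w\}$, because $3kr\le6\Lambda^3/\sigma^2\le w$. Let $R$ be the sum of $u(X_j)$ over the gaps. As $k\delta^2\le2\Lambda^{-32}$, we have $\|R\|_q\le\Lambda^7\delta\sqrt{2kp}\le1/\Lambda$. We may therefore replace $e^{\ii R}$ by its Taylor polynomial of degree $q-1$, with error at most $\Lambda^{-q}$.

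This polynomial is a sum of at most $qn^q$ monomials bounded by $1$. A monomial and $Y$ together involve at most $q+30$ observations. So for at least $k/2$ pieces, none of these observations lies in the piece or in an adjacent gap. Decoupling these pieces bounds the contribution of the monomial by $\exp(-\Lambda^3/8)+6n\beta(p)$. Summing over the monomials proves the lemma.
\end{proof}

\begin{lemma}\label{rand}
Let $\sqrt n\le N\le n$ and $n^{-1/8}\le v\le1$. Let $g=N^{-1/2}\sum_{i=1}^Nh(X_i,\cdot)$, or let $g$ be the difference of two independent functions of this form. There is an event $\Omega$, determined by the observations in $g$, with $P(\Omega^c)\prec v^{60}$ and the following property. On $\Omega$, whenever $w\le n$, $0<\varepsilon\le v^3\Lambda^{-77}$ and $w\varepsilon^2v^2\ge\Lambda^{40}$,
\begin{equation*}
\Big|E'Y\exp\Big(\ii\varepsilon\sum_{j=1}^wg(X_j')\Big)\Big|\le2n^{-100}.
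\end{equation*}
Here $E'$ integrates over a further independent copy $X'$ of the sequence, and $Y$ is any function of at most $30$ of the $X_j'$ with $|Y|\le1$.
\end{lemma}

\begin{proof}
Let $f=(f_1,\ldots,f_{60})$ and $\zeta=N^{-1/2}\sum_{i\le N}f(X_i)$. The function $u=N^{-1/2}\langle s,f\rangle$ satisfies $|u|\le C|s|/\sqrt N$ and $\Gamma(u,u)\ge\lambda_*^2|s|^2/N$ by \eqref{fj}. So Lemma \ref{lin} gives $|Ee^{\ii\langle s,\zeta\rangle}|\le n^{-100}$ for $\Lambda^{21}\le|s|\le n^{1/8}$. By Lemma \ref{ess}, $\sup_yP(|\zeta-y|\le2v)\prec v^{60}$. Again by \eqref{fj}, $\Gamma(g,g)\ge|\zeta|^2$. In the second case $\zeta$ is replaced here by the difference of two independent copies. In both cases,
\begin{equation*}
P\big(\Gamma(g,g)\le4v^2\big)\prec v^{60}.
\end{equation*}

Let $\bar g$ be $gI(|g|\le\Lambda^9)$ minus its mean under $F$. Lemma \ref{mom}(b) gives $P(|g(x)|>\Lambda^9)\le n^{-300}$ for each $x$. Also $|g|\le2\sqrt n$ and $\int g\,dF=0$. Hence $\|g-\bar g\|_\nu\le n^{-102}$ outside an event of probability at most $n^{-8}\le v^{60}$. Let $\Omega$ be the event that this bound holds and $\Gamma(g,g)>4v^2$. On $\Omega$ we have $\Gamma(\bar g,\bar g)\ge v^2$ and $|\bar g|\le2\Lambda^9$. So Lemma \ref{lin} applies to $u=\varepsilon\bar g$. Replacing $\bar g$ by $g$ costs at most $w\varepsilon n^{-102}$.
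\end{proof}

\begin{lemma}\label{mid}
Let $0\le t\le n^{1/4}$. Let $Y$ be a sum of at most $n^{10}$ terms, each bounded by $1$ and depending on at most six of $X_1,\ldots,X_n$. Then
\begin{equation*}
EYe^{\ii tS}\prec(1+t)^{-6}\|Y\|_2+n^{-2}.
\end{equation*}
\end{lemma}

\begin{proof}
The claim is trivial for $t\le\Lambda^{400}$, so let $t>\Lambda^{400}$. Split $\{1,\ldots,n\}$ into the first $N=n-p-w$ indices, a gap of length $p$, and a window of length $w=\lfloor nt^{-3/2}\rfloor$. With $g$ as in Lemma \ref{rand},
\begin{equation*}
tS=tS_0+\varepsilon\sum_{j>N+p}g(X_j)+tR,\qquad\varepsilon=\frac{2t\sqrt N}n .
\end{equation*}
Here $S_0$ depends on $X_1,\ldots,X_N$ only, and $R$ collects the terms with an index in the gap or with both indices in the window. By Lemma \ref{mom}(b), $\|tR\|_{24}\prec t/\sqrt n+tw/n\le2t^{-1/2}$.

The conditions of Lemma \ref{rand} hold with $v=t^{-1/5}$, since $\varepsilon\le2/t$ and $w\varepsilon^2v^2\ge t^{1/10}$. The event $\Omega^c$ contributes at most $\|Y\|_2P(\Omega^c)^{1/2}\prec t^{-6}\|Y\|_2$. On $\Omega$ we replace $e^{\ii tR}$ by its Taylor polynomial of degree $11$. The error is at most $\|Y\|_2\|tR\|_{24}^{12}\prec t^{-6}\|Y\|_2$.

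The product of $Y$ and this polynomial is a sum of at most $12n^{32}$ terms. Each is bounded by $1$ and involves at most $28$ observations. For a given term, the gap contains a run of at least $p/30$ indices which are not involved. We decouple the observations to the right of this run and condition on those to its left. Lemma \ref{rand} then bounds the contribution of the term by $3n^{-100}$.
\end{proof}

\begin{lemma}\label{high}
If $n^{1/4}\le t\le\sqrt n\,\Lambda^{-21}$, then $\varphi(t)\prec n^{-3/4}$.
\end{lemma}

\begin{proof}
Put $w=\lfloor n^{7/6}/t\rfloor$, so that $n^{2/3}\le w\le n^{11/12}$. Let $\rho$ be the norm of the integral operator with kernel
\begin{equation*}
\mathcal K(x,y)=\exp\Big(\frac{2\ii t}n\sum_{i,j=1}^wh(x_i,y_j)\Big)
\end{equation*}
on $L^2$ of the law of $(X_1,\ldots,X_w)$. The squared Hilbert--Schmidt norm of $\mathcal K\mathcal K^*$ is at least $\rho^4$. Hence
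\begin{equation*}
\rho^4\le E\Big|E'\exp\Big(\ii\varepsilon\sum_{j=1}^wg(X_j')\Big)\Big|^2,\qquad\varepsilon=\frac{2t\sqrt w}n,
\end{equation*}
where $g$ is a difference as in Lemma \ref{rand} with $N=w$. We have $\varepsilon\le2n^{-1/6}$ and $w\varepsilon^2\ge n^{1/3}$. So that lemma applies with $v=n^{-1/20}$, and it gives $\rho\prec n^{-3/4}$.

Place $2q+2$ windows of length $w$ in $\{1,\ldots,n\}$, each enclosed by its own two gaps of length $p$. Write $S=S_0+R$, where $R$ collects the terms with an index in a gap. Then $R=\sum_\alpha R_\alpha$ with summands of two kinds. There are $O(\Lambda^8)$ summands $h(X_i,X_j)/n$ with $i$ and $j$ in gaps. There are $O(\Lambda^5)$ summands $\frac2n\sum_{j\in B}h(X_i,X_j)$, where $i$ lies in a gap and $B$ is either a window or the complement of all windows and gaps. By Lemma \ref{mom}(b),
\begin{equation*}
t\sum_\alpha\|R_\alpha\|_{2q}\le Ct\Lambda^{19}n^{-1/2}\le1/\Lambda .
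\end{equation*}
We replace $e^{\ii tR}$ by its Taylor polynomial of degree $q-1$, with error at most $\Lambda^{-q}$.

Consider a product $\Pi=R_{\alpha_1}\cdots R_{\alpha_k}$ with $k<q$. It involves fewer than $2q$ gap indices. So there are two windows whose gaps contain none of these indices. Decouple the observations $x$ and $y$ in these two windows, and condition on all the others. No $R_\alpha$ depends on both $x$ and $y$, so $\Pi e^{\ii tS_0}$ has the form $g_1(x)\mathcal K(x,y)g_2(y)$ with $|g_1(x)g_2(y)|=|\Pi|$. Its conditional expectation is therefore at most $\rho$ times the conditional $L^2$-norm of $\Pi$. As $|\Pi|\le2^q$, we obtain with H\"older's inequality
\begin{equation*}
|E\Pi e^{\ii tS_0}|\le\rho\|\Pi\|_2+C2^q\beta(p)^{1/2}\le\rho\prod_{s=1}^k\|R_{\alpha_s}\|_{2q}+C2^q\beta(p)^{1/2}.
\end{equation*}
Multiplying by $t^k$ and summing over all products gives $|\varphi(t)|\le2\rho+1/n$.
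\end{proof}

We turn to the low frequencies. Let $0\le t\le n^{1/10}$, $\tau=1+t$ and $z=2\ii t$, and define
\begin{equation*}
Q(x,y)=\sum_j\frac{f_j(x)f_j(y)}{1-z\lambda_j},\qquad h_z=h+zQ,\qquad\chi=\sum_j\frac{\lambda_j^2}{1-z\lambda_j}.
\end{equation*}
The kernels $Q$ and $h_z$ are symmetric and degenerate, with $|Q|\le C$ and $|h_z|\le C\tau$. By \eqref{fj}, $\Gamma^{1/2}h_z(x,\cdot)=\sum_jf_j(x)(1-z\lambda_j)^{-1}e_j$. Hence
\begin{equation}\label{ident}
\Gamma\big(h_z(x,\cdot),h(y,\cdot)\big)=Q(x,y),\qquad\sum_{k\in\Z}EQ(X_0,X_k)=\chi .
\end{equation}
Differentiating \eqref{psi} gives $\psi'(t)=\ii(b+z\chi)\psi(t)$. We show that $\varphi$ almost satisfies the same equation.

For a kernel $g$ put $S^\circ(g)=\frac1n\sum_{|i-j|>p}g(X_i,X_j)$. We write $\mathcal O(y)$ for a random variable whose $L^2$-norm is $\prec y$. Lemma \ref{mom}(b) with $d=1$, applied to the centered sums over $|i-j|\le p$, gives
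\begin{equation}\label{near}
S=S^\circ(h)+b+\mathcal O(n^{-1/2}),\qquad\frac1n\sum_{j,k=1}^nQ(X_j,X_k)=S^\circ(Q)+\chi+\mathcal O(n^{-1/2}).
\end{equation}
Let $B_i=\{j:|j-i|\le p\}$. Let $S_i$ be the sum of the terms of $S$ with an index in $B_i$, and let $r_i=\frac1n\sum_{j\notin B_i}h_z(X_i,X_j)$, where $j$ runs through $1,\ldots,n$. Then $\sum_ir_i=S^\circ(h_z)$, $\|r_i\|_8\prec\tau n^{-1/2}$ and $\|S_i\|_8\prec n^{-1/2}$. Decoupling $X_i$ shows that $|Er_ie^{\ii t(S-S_i)}|\le C\tau\beta(p)$. Since $1-e^{-\ii x}=\ii x+x^2/2+O(|x|^3)$, it follows that
\begin{equation}\label{stein}
E\Big(S^\circ(h_z)-\ii t\sum_ir_iS_i-\frac{t^2}2\sum_ir_iS_i^2\Big)e^{\ii tS}\prec\frac{\tau^4}n .
\end{equation}

By H\"older's inequality, $\sum_ir_iS_i^2=\mathcal O(\tau n^{-1/2})$. In $\sum_ir_iS_i$ we drop the first and last $p$ values of $i$, and the terms of $S_i$ with both indices in $B_i$. This causes an error $\mathcal O(\tau n^{-1/2})$ and leaves
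\begin{equation*}
\frac2{n^2}\sum_{i=p+1}^{n-p}\ \sum_{j,k\notin B_i}\ h_z(X_i,X_j)\sum_{|d|\le p}h(X_{i+d},X_k).
\end{equation*}
By \eqref{cov} and \eqref{ident}, the mean of $h_z(X_i,x)\sum_{|d|\le p}h(X_{i+d},y)$ is $Q(x,y)+O(\tau e^{-ap/2})$, uniformly in $x$ and $y$. After subtracting this mean, we have a function of $(W_i,x,y)$ that is bounded by $C\tau p$ and integrates to zero in each argument. By Lemma \ref{mom}(b) with $d=3$, it contributes $\mathcal O(\tau n^{-1/2})$. The same lemma with $d=2$ shows that $\sum_{j,k\notin B_i}Q(X_j,X_k)$ differs by $\mathcal O(\sqrt n)$ from the sum over all $j$ and $k$, which is itself $\mathcal O(n)$. With \eqref{near} we arrive at
\begin{equation}\label{main}
\ii t\sum_ir_iS_i=z\big(S^\circ(Q)+\chi\big)+\mathcal O(\tau^2n^{-1/2}).
\end{equation}

Now put
\begin{equation*}
Y=S-b-z\chi-S^\circ(h_z)+\ii t\sum_ir_iS_i+\frac{t^2}2\sum_ir_iS_i^2 .
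\end{equation*}
Since $h_z=h+zQ$, the main terms in \eqref{near} and \eqref{main} cancel, and $\|Y\|_2\prec\tau^3n^{-1/2}$. If we split the constant into $n$ equal parts, $Y$ has the form required in Lemma \ref{mid}. That lemma and \eqref{stein} give
\begin{equation*}
\vartheta(t):=\varphi'(t)-\ii(b+z\chi)\varphi(t)\prec\tau^{-3}n^{-1/2}+\tau^4n^{-1}.
\end{equation*}
For $0\le s\le t$, the product in \eqref{decay} shows that $|\psi(t)/\psi(s)|\le C(1+s)/(1+t)$. Therefore
\begin{equation*}
\varphi(t)-\psi(t)=\int_0^t\frac{\psi(t)}{\psi(s)}\vartheta(s)\,ds\prec t\big(\tau^{-2}n^{-1/2}+\tau^4n^{-1}\big),
\end{equation*}
and so $\int_0^{n^{1/10}}|\varphi(t)-\psi(t)|\,t^{-1}dt\prec n^{-1/2}$.

For $n^{1/10}\le t\le\sqrt n\,\Lambda^{-21}$ we have $|\varphi(t)|+|\psi(t)|\prec n^{-1/2}$, by Lemma \ref{mid} with $Y=1$, Lemma \ref{high} and \eqref{decay}. By \eqref{decay}, $G$ has a density bounded by $C$. Esseen's smoothing inequality now yields $\sup_x|P(S\le x)-G(x)|\prec n^{-1/2}$. Finally $S=(1-1/n)\,nU_n(h)$, and $|G(x-x/n)-G(x)|\le Cn^{-1/2}$. This follows from the density bound for $|x|\le\sqrt n$, and from Chebyshev's inequality otherwise. \qed

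\subsection{Proof of Theorem \ref{theo3}}
We use two hypotheses. Let $\mathbf P_0$ be the law of the iid sequence, and let $\lambda_j$ now denote its eigenvalues. Choose $f$ with $\int f^2dF=1$ and $\int h(x,y)f(y)F(dy)=\lambda_1f(x)$ for all $x$. Then $\int f\,dF=0$ and $|f|\le1/\lambda_*$. Let $\mathbf P_1$ be the stationary Markov chain of order $s$ whose transition density with respect to $F$ is
\begin{equation*}
x\mapsto1+\eta f(x)\sum_{k=1}^sf(X_{i-k}).
\end{equation*}
For (1) we take $s=\lfloor\log n/(4a)\rfloor$ and $\eta=c_1(ns)^{-1/2}$. For (2) we take $s=1$ and $\eta=c_1N^{-1/2}$. Here $c_1>0$ is a small constant. In both cases $\eta s^2$ is as small as we wish, and $\varepsilon=\eta s/\lambda_*^2$ satisfies $s\varepsilon\le e^{-as}$.

\emph{Mixing.} The transition density is at least $1-\varepsilon$. So we can generate the chain by marking each time independently with probability $\varepsilon$, and drawing $X_i$ afresh from $F$ at the unmarked times. Runs of $s$ unmarked times occur in the remote past, so a stationary version exists. Run two copies with independent pasts and with the same random inputs from time $1$ on. They can differ at a time $\ge k$ only if there are $\lceil k/s\rceil$ increasing marked times, the first in $\{1,\ldots,s\}$, with steps at most $s$. Hence $\beta(k)\le(s\varepsilon)^{\lceil k/s\rceil}\le e^{-ak}$.

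\emph{The limit law.} Write $\langle u,f\rangle_F=\int uf\,dF$. If $\int u\,dF=0$, then
\begin{equation}\label{cond}
E\big(u(X_i)\,|\,X_{i-1},X_{i-2},\ldots\big)=\eta\langle u,f\rangle_F\sum_{k=1}^sf(X_{i-k}).
\end{equation}
Taking $u=f$ gives $Ef(X_0)=0$, and then \eqref{cond} shows that the marginal is $F$. If $u$ is also orthogonal to $f$, then $u(X_0)$ is uncorrelated with the past, and by induction on $k$ with every $f(X_k)$. So for $k\ne0$ and all bounded $u$ and $v$,
\begin{equation*}
\Cov(u(X_0),v(X_k))=\gamma_k\langle u,f\rangle_F\langle v,f\rangle_F,\qquad\gamma_k=Ef(X_0)f(X_k).
\end{equation*}
Thus $P_k$ has the density $1+\gamma_kf(x)f(y)$ with respect to $F\otimes F$. For $k\ge1$ we have $\gamma_k=\eta\sum_{j=1}^s\gamma_{k-j}$, and hence $|\gamma_k|\le\eta s$. Put $\delta=\sum_{k\ne0}\gamma_k$. Summing the recursion gives $\delta/2=\eta s(\delta/2+1+O(\eta s^2))$, so $\eta s\le\delta\le3\eta s$.

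By \eqref{eig}, the eigenvalues under $\mathbf P_1$ are $\lambda_1(1+\delta),\lambda_2,\lambda_3,\ldots$, and the shift is $b=\lambda_1\delta$. In particular $\mathbf P_1\in\mathcal P$. The two limits can be realized as
\begin{equation*}
Y_0=\sum_j\lambda_j(Z_j^2-1),\qquad Y_1=Y_0+\lambda_1\delta Z_1^2 .
\end{equation*}
Fix $y$ so that the event $\{|Y_0|\le y-1,\ 1/2\le Z_1^2\le1\}$ has positive probability. As $Y_1-Y_0$ has constant sign, the $L^1$-distance of the two distribution functions on $[-y,y]$ is at least a constant times $\delta$. The same then holds for their Kolmogorov distance.

For the finite sample laws, the means of $nU_n(h)$ under $\mathbf P_0$ and $\mathbf P_1$ differ by $\lambda_1\delta+O(1/n)$. Lemma \ref{mom}(b) gives $\|nU_n(h)\|_q\le2\Lambda^{14}$, so truncation at $\pm\Lambda^{15}$ changes each mean by at most $1/n$. In case (1), the Kolmogorov distance of the two finite sample laws is therefore at least a constant times $\delta\Lambda^{-15}$.

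\emph{Information.} We bound the Kullback--Leibler divergence by the chain rule, and each of its terms by a chi-square distance. In case (1), the divergence of the laws of $X_1,\ldots,X_n$ is at most
\begin{equation*}
n\eta^2E\Big(\sum_{k=1}^sf(X_k)\Big)^2\le n\eta^2(s+\eta s^3)\le2c_1^2 .
\end{equation*}
In case (2), the conditional $F$-density of $X_i$ given all other observations is proportional to $(1+\eta f(x)f(X_{i-1}))(1+\eta f(x)f(X_{i+1}))$. So it is $1+O(\eta)$ uniformly, and the same holds given any subset of the other observations. Each newly inspected observation thus adds at most $C\eta^2$ to the divergence, and the total is at most $Cc_1^2$.

For small $c_1$, Pinsker's inequality shows that the laws of the estimator under $\mathbf P_0$ and $\mathbf P_1$ have total variation distance at most $1/2$. Under one of the two hypotheses, its error is then at least half the distance between the targets with probability at least $1/4$. Since $\delta\ge c_1\sqrt{s/n}$ in case (1) and $\delta\ge c_1N^{-1/2}$ in case (2), the theorem follows. \qed

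\end{document}
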